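# A Majority Rule for a Single Instrumental Variable in Linear Models with Arbitrary Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear causal effect $X\to Y$ is identified when more than half of several candidate instruments are valid. We ask whether such a rule can hold inside one instrument $Z$. Suppose that $Z$ is bounded and is the sum of a valid part and an invalid part, neither of them observed. The invalid part may depend on the errors of $X$ and $Y$ in any way. We prove that the effect is identified whenever the valid part accounts for more than half of the range of $Z$, and that one half is the exact threshold. The voters are the complex zeros of the moment generating function of $Z$, and the IV-GIN condition of Xie et al. says exactly that their vote is unanimous. For integer-valued instruments, we determine all additive measures of size that admit a majority rule. Variance is not among them. We also construct a root-$n$ asymptotically normal estimator that needs no faithfulness or genericity assumption. Finally, we show that passing the IV-GIN test guarantees the correct effect under arbitrary confounding if $Z$ has a non-Gaussian valid part and all exponential moments. This fails for exponential tails.

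**Keywords:** instrumental variable; majority rule; non-Gaussianity; unmeasured confounding; zeros of entire functions

## 1. Introduction

An instrumental variable (IV) identifies the effect of a treatment $X$ on an outcome $Y$ despite unmeasured confounding. Its validity is rarely certain, and there are two well-known responses to this difficulty.

The first is to collect many candidates. Each yields a ratio estimate, and if more than half are valid, the median ratio is the causal effect [1,2]. This is the *majority rule*. The second is to test a single candidate. Xie et al. [3] showed that, in linear non-Gaussian acyclic models, one can do so by checking whether the IV residual is independent of the instrument. This is their IV-GIN condition. Its advantage over the majority rule is that one candidate suffices.

If that one candidate fails the test, nothing is left. Yet the basic invalid instrument in [3] is $Z=U_1+\varepsilon_Z$, the sum of a confounder and a noise term that would be a valid IV if it were observed. This suggests a question: *is it enough that most of a single instrument be valid, and what should "most" mean?*

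For Gaussian variables, any fixed allowance for confounding in $Z$ leaves an interval of possible effects. For bounded instruments, we show that a majority identifies a point. Our contributions are as follows.

1. We prove that the shares of the range of $Z$ that can support different causal effects add up to at most one. A share above one half therefore identifies the effect. The hidden variables may be dependent, nonlinear and unlimited in number (Theorems 2 and 3).
2. We classify the additive measures of size for which such a rule holds on integer-valued instruments (Theorem 4).
3. We show that the IV-GIN condition is the unanimous case of a vote, and we give a tail condition under which passing it is conclusive (Theorems 5 and 6).
4. We give a root-$n$ estimator under the majority rule, and a closed-form median estimator for integer-valued instruments (Theorem 7 and Proposition 2).

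## 2. Related Work

### 2.1. Instrumental Variable Models

The majority rule is due to Han [1] and Kang et al. [2]. Bowden et al. [4] gave a weighted version, and Guo et al. [5] introduced voting and the plurality rule; see [6] for a survey. These results, like the selection method of Silva and Shimizu [7], need several separately observed candidates.

For one candidate, Guo et al. [8] extended the test of [3] to additive nonlinear models. Their sufficiency results assume either linear confounding, or completeness together with a distributional non-degeneracy condition. Delbianco [9] tests exclusion with fourth cumulants when the instrument is exogenous and there is one latent factor. The GENIUS method [10] uses an invalid instrument but needs a heteroscedastic first stage. Sensitivity analyses [11,12] limit the size of the violation and return bounds. We also limit the size of the violation, but obtain a point.

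### 2.2. Non-Gaussian Causal Models and Deconvolution

If all variables are linear mixtures of finitely many independent non-Gaussian sources, independent component analysis or cumulants give a finite list of possible effects [13–15]. In that setting, one could vote among the recovered sources. In ours, there need be no such sources. Tramontano et al. [16] allow general confounding and characterize generic identifiability in mixed graphs. When both $Z$ and $X$ are confounded with $Y$, their criterion shows that the effect is not identified. Our results show how much independent noise in $Z$ restores identification.

Using complex zeros to detect convolution factors is an old idea, both in probability [17] and in imaging [18]. Factors of product laws, which appear in Theorem 6, were studied by Ostrovskii [19]. The closest technique is that of Gassiat et al. [20]. They separate a signal from noise by using the fact that zeros of the noise transform produce coordinate hyperplanes of zeros in the joint transform. We use hyperplanes whose directions are unknown, and count how many each direction can claim. To our knowledge, the resulting majority rule is new.

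## 3. Preliminaries

### 3.1. Notation and Analytic Tools

A real random variable $V$ is **light-tailed** if $\mathbb E e^{\sigma V}<\infty$ for every real $\sigma$. Then $M_V(s)=\mathbb E e^{sV}$ is entire, and every independent summand of $V$ is light-tailed. We write $\operatorname{ord}_\zeta f$ for the order of vanishing of $f$ at $\zeta\in\mathbb C$, with value $\infty$ if $f\equiv0$.

For bounded $V$, the **range** $w(V)$ is the length of the smallest closed interval that carries its law. Ranges add over independent sums.

**Theorem 1 (Titchmarsh [21]).** *If $V$ is bounded, the number of zeros of $M_V$ in $|s|\le R$, counted with multiplicity, is $w(V)R/\pi+o(R)$.*

The theorem is usually stated for densities. The general case follows by adding an independent uniform variable and subtracting its zeros. Put

$$N_V(R)=\sum_{|\zeta|<R}\operatorname{ord}_\zeta M_V\cdot\log\frac R{|\zeta|}.$$

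By Jensen's formula, $N_V(R)$ is the mean of $\log|M_V|$ over the circle $|s|=R$. After shifting $V$ into $[-w(V)/2,w(V)/2]$, we have $\log|M_V(s)|\le w(V)|\operatorname{Re}s|/2$. This bound and Theorem 1 give

$$N_V(R)\le \frac{w(V)R}{\pi}\quad\text{for all }R>0,\qquad \lim_{R\to\infty}\frac{N_V(R)}R=\frac{w(V)}\pi.\tag{1}$$

We also use Hurwitz's theorem: if entire functions $f_n$ converge locally uniformly to $f$, and $f$ has no zero on the boundary of a disc, then $f_n$ and $f$ eventually have equally many zeros in that disc.

### 3.2. The IV-GIN Condition

**Definition 1.** *The IV-GIN condition holds at $b\in\mathbb R$ if $Y-bX$ is independent of $Z$.*

With finite variances and $\operatorname{Cov}(Z,X)\ne0$, the only possible $b$ is $\operatorname{Cov}(Z,Y)/\operatorname{Cov}(Z,X)$. Definition 1 is then the condition of [3] with an empty conditioning set.

### 3.3. Problem Setup

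**Definition 2 (Decomposition).** *A decomposition with effect $b$ is a representation of the law of $(Z,X,Y)$ as*

$$Z=\sum_{j=1}^k\varepsilon_j+C_Z,\qquad X=\sum_{j=1}^k\alpha_j\varepsilon_j+C_X,\qquad Y=bX+C_Y,\tag{2}$$

*where $k\ge1$, the $\varepsilon_j$ are nonconstant, the $\alpha_j$ are nonzero real numbers, and $\varepsilon_1,\dots,\varepsilon_k$ and the vector $(C_Z,C_X,C_Y)$ are mutually independent. Its valid part is $\varepsilon=\sum_j\varepsilon_j$. If $Z$ is bounded, its share is $w(\varepsilon)/w(Z)$.*

The joint law of $(C_Z,C_X,C_Y)$ is unrestricted, and $k$, the $\alpha_j$ and the laws of the $\varepsilon_j$ are unknown. For example, (2) covers

$$Z=g_Z(\mathbf U)+\varepsilon_Z,\qquad X=\alpha Z+g_X(\mathbf U),\qquad Y=bX+g_Y(\mathbf U),$$

with $\alpha\neq0$, arbitrary functions, and any hidden $\mathbf U$ independent of $\varepsilon_Z$. It also covers $Z=X$, where there is no separate instrument. In the model of [3], the $\varepsilon_j$ can be taken to be the noise terms of $Z$ that affect $X$ and reach $Y$ only through $X$.

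The data come from a decomposition whose effect $\beta$ is the true one. We ask which other decompositions the same law can have.

## 4. Majority Rule for a Single Instrument

We begin with an example, then state the rule, and then examine the choice of range as the measure of size. Proofs are collected in Appendix A.

### 4.1. A Motivating Example

Take the coefficients of the invalid instrument in Section 4.1 of [3]:

$$Z=U+\varepsilon_Z,\qquad X=2Z+0.5U+\varepsilon_X,\qquad Y=X+2U+\varepsilon_Y.\tag{3}$$

Let $\varepsilon_Z$ be uniform on $\{0,1,2\}$ and $U$ uniform on $\{0,1\}$. The IV ratio is $59/47$ instead of $1$, and the IV-GIN condition fails.

The observable polynomial $\mathbb E x^Z=(1+x+x^2)(1+x)/6$ has roots $e^{2\pi i/3}$, $e^{-2\pi i/3}$ and $-1$. For each root $x$, use $x^Z$ as an instrument. The three ratios $\mathbb E[Yx^Z]/\mathbb E[Xx^Z]$ are

$$1,\qquad 1,\qquad 9/5.$$

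The first two roots satisfy $\mathbb Ex^{\varepsilon_Z}=0$. For them, $x^Z$ is uncorrelated with every integrable function of $(U,\varepsilon_X,\varepsilon_Y)$. One invalid instrument has thus produced three candidates, and the valid fraction $2/3$ equals $w(\varepsilon_Z)/w(Z)$.

### 4.2. The Majority Rule

In general, there are infinitely many zeros. They may be multiple, and the valid and invalid parts may share them, so the ratios above can all be undefined. Nevertheless, no zero can be counted for two effects.

**Theorem 2 (Zero Inequality).** *Let $Z$ be light-tailed. Suppose the law of $(Z,X,Y)$ has decompositions with distinct effects $b_1,\dots,b_m$ and valid parts $\varepsilon^{(1)},\dots,\varepsilon^{(m)}$. Then*

$$\sum_{l=1}^m\operatorname{ord}_\zeta M_{\varepsilon^{(l)}}\le\operatorname{ord}_\zeta M_Z\qquad\text{for every }\zeta\in\mathbb C.\tag{4}$$

**Theorem 3 (Majority Rule).** *Let $Z$ be bounded.*

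1. *The shares of decompositions with distinct effects add up to at most one. Hence at most $\lfloor1/r\rfloor$ effects have a decomposition with share at least $r$, and at most one effect has a decomposition with share above $1/2$.*
2. *For any distinct $b_1,\dots,b_m$ and positive $r_1,\dots,r_m$ with $\sum_l r_l\le1$, some linear non-Gaussian acyclic model has decompositions with effects $b_l$ and shares $r_l$.*

Neither theorem needs moments of $X$ or $Y$. Gaussian summands contribute no zeros. Part 1 therefore remains true when $Z$ and the valid parts are bounded variables plus independent Gaussian ones, with shares computed from the bounded summands.

**Example 1 (A tie).** In [3], all noise terms in (3) are uniform on $[0,1]$. The valid part $\varepsilon_Z$ gives effect $1$ with share $1/2$. Since $Y-\frac95X$ does not involve $U$, the valid part $U$ gives effect $9/5$ with share $1/2$. That example lies exactly on the threshold.

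### 4.3. Measures of Size That Admit a Majority Rule

Variance might seem a more natural measure than range. For integer-valued instruments, we can decide exactly which measures work.

Let $\mathcal P$ be the set of polynomials $F$ with nonnegative coefficients, $F(0)>0$ and $F(1)=1$. Call a polynomial *fully positive* if all its coefficients up to its degree are strictly positive.

Suppose $Z$ has generating function $F\in\mathcal P$. Shift the summands of $Z$ in (2) so that each has minimum zero. Their supports then lie in the support of $Z$, so they too have generating functions in $\mathcal P$. If $\Lambda_l$ is the generating function of $\varepsilon^{(l)}$, then (4) says that $\prod_l\Lambda_l$ divides $F$. Under full positivity, there is no further constraint.

**Proposition 1.** *Let $F,\Lambda_1,\dots,\Lambda_m\in\mathcal P$ be nonconstant. Suppose that $\prod_l\Lambda_l$ divides $F$ and that every $F/\Lambda_l$ is fully positive. For any distinct $b_1,\dots,b_m$, there is a law of $(Z,X,Y)$ in which $Z$ has generating function $F$ and which has, for each $l$, a decomposition with effect $b_l$ whose valid part has generating function $\Lambda_l$.*

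Call $\mu:\mathcal P\to\mathbb R$ *additive* if $\mu(FG)=\mu(F)+\mu(G)$. Say that $\mu$ *admits a majority rule* if no law with $F\in\mathcal P$ has two decompositions with different effects such that $\mu(\Lambda_1)>\mu(F)/2$ and $\mu(\Lambda_2)>\mu(F)/2$.

**Theorem 4 (Classification).** *An additive $\mu$ admits a majority rule if and only if there is a function $h:\mathbb C\setminus[0,\infty)\to[0,\infty)$ such that*

$$\mu(F)=\sum_{x:\,F(x)=0}h(x)\qquad\text{for all }F\in\mathcal P,$$

*where roots are counted with multiplicity.*

Every additive majority rule is thus a weighted vote among the roots. Range gives all roots the same weight. Variance corresponds to $h(x)=-\operatorname{Re}\{x/(1-x)^2\}$. This is positive on the negative axis, so a variance majority suffices when $Z$ is distributed as a sum of independent Bernoulli variables. In general, no variance share below one suffices.

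**Example 2 (Variance fails).** Fix $m\ge2$, an odd $N\ge3$ and $\kappa>0$. Let $\Lambda=(2+x)/3$, and let $G\in\mathcal P$ be proportional to

$$\bigl(1+(x/2)^N\bigr)^{m-1}\bigl(1+\kappa(x+\dots+x^{N-1})\bigr).$$

Then $G$ is fully positive and divisible by $\Lambda^{m-1}$. Proposition 1 applies to $F=\Lambda G$ and $\Lambda_1=\dots=\Lambda_m=\Lambda$. Each valid part has variance $2/9$, while the law with generating function $G$ has variance at most $(m-1)N^22^{-N}+\kappa N^3$. Taking $N$ large and then $\kappa$ small gives $m$ different effects, each with a variance share as close to one as desired.

## 5. The IV-GIN Condition in Terms of Votes

### 5.1. Unanimity and Majority

We now express the vote in observable terms. Put

$$H(s,u,v)=\mathbb E\,e^{sZ+iuX+ivY},\qquad G_b(s,t)=H(s,-bt,t)=\mathbb E\,e^{sZ+it(Y-bX)}.$$

**Definition 3 (Votes).** *The number of votes of $\zeta$ for $b$, and the tally of $b$ at radius $R$, are*

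$$d_b(\zeta)=\min_{t\in\mathbb R}\operatorname{ord}_\zeta G_b(\cdot,t),\qquad V_R(b)=\sum_{|\zeta|<R}d_b(\zeta)\log\frac R{|\zeta|}.$$

Taking $t=0$ shows that $d_b(\zeta)\le\operatorname{ord}_\zeta M_Z$.

**Theorem 5.** *Let $Z$ be bounded and nonconstant.*

1. *The IV-GIN condition holds at $b$ if and only if $d_b(\zeta)=\operatorname{ord}_\zeta M_Z$ for every $\zeta$.*
2. *In a decomposition with effect $\beta$, we have $d_\beta(\zeta)\ge\operatorname{ord}_\zeta M_\varepsilon$, and $d_b(\zeta)\le\operatorname{ord}_\zeta M_{C_Z}$ for every $b\ne\beta$.*
3. *If that decomposition has share above $1/2$, then the inequality*
$$V_R(b)\ge w(Z)R/(2\pi)\tag{5}$$
*holds for $b=\beta$ and all large $R$. It holds for no $b\ne\beta$ at any $R>0$.*

Under the majority rule, finitely many zeros therefore certify the effect. The rule is also refutable, since it is false if no pair $(b,R)$ satisfies (5).

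### 5.2. When a Passed Test Is Conclusive

Suppose that $Z$ is bounded and the IV-GIN condition holds at $b$. Parts 1 and 2 of Theorem 5 then force $b=\beta$, however small the valid share is. In [3], conclusions of this kind come from the Darmois–Skitovich theorem, which requires independent sources. The next result removes that requirement for all light-tailed instruments, including those whose transforms have no zeros, such as Poisson variables.

**Theorem 6.** *Let $Z$ be light-tailed, and suppose there is a decomposition with effect $\beta$ whose valid part is not Gaussian. If the IV-GIN condition holds at $b$, then $b=\beta$.*

The tail condition cannot be weakened to the existence of some exponential moment.

**Example 3 (Exponential tails).** Let $\tau>0$ and $\delta=1/(1+\tau)$. Let $\varepsilon$ be exponential with mean $\delta$. Independently, let $(C,D)$ equal $(0,T)$ with probability $\delta$ and $(T,0)$ otherwise, where $T$ is standard exponential. Put

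$$Z=X=\varepsilon+C,\qquad Y=(1+\tau)X+(D-\tau C).$$

The effect is $1+\tau$, and $Y-X=\tau\varepsilon+D$. Since $\delta\tau=1-\delta$, for small $s,t$ we have

$$\mathbb E e^{sZ+t(Y-X)}=\frac1{1-\delta s-\delta\tau t}\left(\frac\delta{1-t}+\frac{1-\delta}{1-s}\right)=\frac1{(1-s)(1-t)}.$$

The IV-GIN condition therefore holds at the wrong value $b=1$.

## 6. Algorithm for Estimating the Causal Effect

If $\zeta$ is a zero of $M_{\varepsilon_j}$, then $\zeta-i\alpha_j(u+\beta v)$ is a zero of $H(\cdot,u,v)$. The ratio of its velocities in $v$ and $u$ is $\beta$. Our algorithm reads candidate effects from moving zeros and accepts the first candidate that satisfies (5).

A *probe* consists of an open disc $\Delta$ with rational radius and center in $\mathbb Q+i\mathbb Q$, together with rationals $u$, $v$ and $a\neq0$. Let $S(u,v)$ be the sum of the zeros of $H(\cdot,u,v)$ in $\Delta$, with multiplicity. The candidate of the probe is

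$$b^*=\operatorname{Re}\frac{S(u,v+a)-S(u,v)}{S(u+a,v)-S(u,v)}.\tag{6}$$

The probe is *regular* if $H$ has no zero on $\partial\Delta$ at the three points used in (6), and the denominator is nonzero.

For positive integers $q,R$ and $w\ge0$, let $\mathcal S(q,R,w)$ be the compact set of $(s_1,\dots,s_q)\in\mathbb C^q$ with all $|s_l|\le R$ and $\prod_l(|s_l|/R)\le e^{-wR/(2\pi)}$. With $\gamma$ the standard normal law, define

$$T(b,q,R,w)=\min_{\mathcal S(q,R,w)}\ \sum_{l=1}^q\int\left|\oint_{|s|=R+1}\frac{G_b(s,t)\,ds}{(s-s_1)\cdots(s-s_l)}\right|\gamma(dt).\tag{7}$$

Hats denote the same quantities computed from the empirical law of $n$ independent observations. In particular, $\hat w$ is the sample range of $Z$. Fix once and for all an enumeration of the triples (probe, $q$, $R$).

**Algorithm 1** Single-instrument majority estimator

**Input:** $n$ observations of $(Z,X,Y)$. **Output:** an estimate $\hat\beta$.

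1. Go through the first $n$ triples in order, applying steps 2–4 to each.
2. Skip the triple if $\min_{\partial\Delta}|\hat H|<n^{-1/4}$ at one of the three points in (6).
3. Skip it if the empirical denominator in (6) has modulus below $n^{-1/4}$.
4. If $\hat T(\hat b^*,q,R,\hat w)\le n^{-1/4}$, **return** $\hat b^*$.
5. If no triple was accepted, **return** $0$.

**Theorem 7 (Root-$n$ Estimation).** *Let $Z$ be bounded and $\mathbb E|X|<\infty$. Suppose there is a decomposition with effect $\beta$ and share above $1/2$. Then $\sqrt n(\hat\beta-\beta)$ converges in law to $N(0,\sigma^2)$ for some $0\le\sigma^2<\infty$.*

The theorem holds at every law in the model, including those with multiple or shared zeros. It is a pointwise statement. We claim neither uniformity over the model nor computational efficiency.

## 7. Application to Allele Scores

Mendelian randomization often uses a score $Z=\sum_ja_jZ_j$ of allele counts $Z_j$, each with support $\{0,1,2\}$. The usual analysis of a score requires every variant to be valid [23]. The weighted median [4] tolerates invalid variants, but uses a separate estimate for each one.

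Suppose that the valid variants are mutually independent and jointly independent of the other variants and the errors. Suppose also that each has a nonzero linear effect on $X$ and affects $Y$ only through $X$. If they carry more than half of $\sum_j|a_j|$, Theorem 3 identifies the effect *from the score alone*. The other variants may be linked to one another, confounded, and pleiotropic in any way.

For integer scores with simple roots, the estimator has a closed form.

**Proposition 2.** *Assume the hypotheses of Theorem 7, and let $X$ and $Y$ have finite variances. Suppose the generating function of $Z$ lies in $\mathcal P$ and its roots $x_1,\dots,x_N$ are simple. Then*

$$\beta=\operatorname*{median}_{1\le l\le N}\ \operatorname{Re}\frac{\mathbb E[Yx_l^Z]}{\mathbb E[Xx_l^Z]},$$

*where undefined ratios may be given any value. The empirical version has error $O_p(n^{-1/2})$.*

We report no experiments. A score with many variants is nearly Gaussian, and we expect its roots to be hard to estimate.

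## 8. Discussion

*Must the first stage be linear?* No, provided that $X$ and $Y$ are light-tailed. A *monotone decomposition* with effect $b$ is a representation

$$Z=\varepsilon+g_Z(\mathbf U),\qquad X=f(\varepsilon,\mathbf U),\qquad Y=bX+g_Y(\mathbf U),$$

with $\varepsilon$ independent of $\mathbf U$. We require that, for some $\kappa>0$, either $f$ or $-f$ satisfies $f(a',\mathbf u)-f(a,\mathbf u)\ge\kappa(a'-a)$ for all $a'>a$ and all $\mathbf u$. Its share is again $w(\varepsilon)/w(Z)$.

**Proposition 3.** *Let $Z$ be bounded and nonconstant, and let $X,Y$ be light-tailed. The shares of two monotone decompositions with different effects add up to at most one.*

The proof uses extreme outcomes, in the spirit of identification at infinity [24]. It gives no rate of estimation.

*Does the rule protect against a direct effect of $Z$ on $Y$?* No. Such an effect acts on the valid part too, and it can be undetectable, as Section 5.2.2 of [3] shows. Only the invalid part of $Z$ may violate exclusion. Note also that a binary instrument has no nontrivial independent summands, so the rule adds nothing in that case.

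## 9. Conclusions and Further Work

A bounded instrument identifies a linear effect as soon as more than half of its range is valid, whatever the remaining confounding is. The threshold is exact, and the effect can be estimated at the parametric rate. The IV-GIN condition and the majority rule turn out to be two outcomes of the same vote.

Two questions remain open. One is the best uniform rate of estimation under quantitative restrictions on the law of $Z$. The other is whether Proposition 3 holds without tail conditions when the first stage is additive.

## Appendix A. Proofs

Write $M_j=M_{\varepsilon_j}$. If $Z$ is light-tailed, independence in a decomposition with effect $b$ gives

$$H(s,u,v)=K(s,u,v)\prod_{j=1}^kM_j\bigl(s+i\alpha_j(u+bv)\bigr),\tag{A1}$$

where $K(s,u,v)=\mathbb E\exp\{sC_Z+i(u+bv)C_X+ivC_Y\}$. All these functions are entire in $s$. By dominated convergence, they are continuous in $(u,v)\in\mathbb R^2$, locally uniformly in $s$.

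### Appendix A.1. Proof of Theorem 2

Let $A_l(s,u,v)$ be the product over $j$ in (A1) for the $l$-th decomposition. Suppose $A_l(\cdot,u,v)$ and $A_{l'}(\cdot,u,v)$ have a common zero, where $l\ne l'$. Then

$$i\{\alpha(u+b_lv)-\alpha'(u+b_{l'}v)\}=\xi-\xi'$$

for coefficients $\alpha,\alpha'$ of the two decompositions and zeros $\xi,\xi'$ of the corresponding transforms. The linear form in braces is not identically zero, since $\alpha=\alpha'\neq0$ and $\alpha b_l=\alpha'b_{l'}$ would give $b_l=b_{l'}$. There are countably many choices of $(\alpha,\alpha',\xi,\xi')$, so the exceptional $(u,v)$ lie on countably many lines. Choose $(u_n,v_n)\to0$ off these lines.

Let $\Delta$ be a disc centered at $\zeta$ whose closure contains no zero of $M_Z$ other than possibly $\zeta$. The same is then true of each $M_{\varepsilon^{(l)}}$, which divides $M_Z$. The functions $A_l(\cdot,u_n,v_n)$ divide $H(\cdot,u_n,v_n)$ and have pairwise disjoint zero sets. Their numbers of zeros in $\Delta$ therefore add up to at most that of $H(\cdot,u_n,v_n)$.

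As $n\to\infty$, these functions converge locally uniformly to $M_{\varepsilon^{(l)}}$ and $M_Z$, respectively. Hurwitz's theorem gives (4). □

### Appendix A.2. Proof of Theorem 3

For part 1, sum (4) over $|\zeta|\le R$, divide by $R$, and apply Theorem 1. This gives $\sum_lw(\varepsilon^{(l)})\le w(Z)$.

For part 2, let $r_0=1-\sum_{l\ge1}r_l$. Take independent centered uniform variables $U_0,\dots,U_m$ with ranges $r_0,\dots,r_m$, omitting $U_0$ if $r_0=0$. With further independent uniform noise terms, put

$$Z=\sum_lU_l,\qquad X=Z+\varepsilon_X,\qquad Y=b_1X+\sum_{l\ge2}(b_l-b_1)U_l+\varepsilon_Y.$$

This is a linear non-Gaussian acyclic model in which $U_1$ is the noise term of $Z$. For each $l\ge1$, the variable $Y-b_lX$ does not involve $U_l$. Hence $U_l$ is a valid part with effect $b_l$ and share $r_l$. □

### Appendix A.3. Proof of Proposition 1

Write $F/\prod_l\Lambda_l=\sum_cq_cx^c$. Let $\chi$ be the signed measure on $\mathbb R^2$ with mass $q_c$ at $(c,0)$. Let $\lambda_l$ be the law of $(\varepsilon,b_l\varepsilon)$ when $\varepsilon$ has generating function $\Lambda_l$. Let $\nu$ be the law on $\{0\}\times\mathbb R$ with density $g(y)=e^{-|y|/L}/(2L)$.

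Let $\chi_l$ be the convolution of $\chi$ with all $\lambda_{l'}$, $l'\ne l$. It is a finitely supported signed measure on the vertical lines with abscissas $c=0,\dots,\deg(F/\Lambda_l)$. On line $c$, let it have masses $a_j$ at heights $y_j$. Their sum $p_c$ is the coefficient of $x^c$ in $F/\Lambda_l$, so $p_c>0$. The density of $\chi_l*\nu$ on that line is

$$\sum_ja_jg(y-y_j)\ge g(y)\Bigl(p_c-\sum_j|a_j|\bigl(e^{|y_j|/L}-1\bigr)\Bigr).$$

For large $L$, this is positive for all $l$, $c$ and $y$. Each $\chi_l*\nu$ is then a probability law.

The probability law $\lambda_l*(\chi_l*\nu)$ does not depend on $l$, and its first marginal has generating function $F$. Let $(Z,Y)$ have this law, and put $X=Z$. For each $l$, we can write $(Z,Y)=(\varepsilon,b_l\varepsilon)+(C,D)$ in law, with independent summands. This is (2) with $\alpha_1=1$, $C_Z=C_X=C$ and $C_Y=D-b_lC$. □

### Appendix A.4. Proof of Theorem 4

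The "if" part: Theorem 2 shows that $\Lambda_1\Lambda_2$ divides $F$. Since $h\ge0$, we get $\mu(\Lambda_1)+\mu(\Lambda_2)\le\mu(F)$.

The "only if" part: Let $\mathcal Q\supset\mathcal P$ consist of the real polynomials $Q$ that are positive on $[0,\infty)$ and satisfy $Q(1)=1$. Put $B=(1+x)/2$. Pólya's theorem [22] states that, for such $Q$, the polynomial $B^nQ$ is fully positive for all large $n$. For such $n$, define

$$\mu(Q)=\mu(B^nQ)-n\mu(B).$$

By additivity on $\mathcal P$, this does not depend on $n$, extends $\mu$, and is additive on $\mathcal Q$.

Suppose $\mu(Q)<0$. For large $n$, apply Proposition 1 with $\Lambda_1=\Lambda_2=B^n$ and $F=B^{2n}Q$. Then $\mu(F)<2\mu(B^n)$, which contradicts the majority rule. Hence $\mu\ge0$ on $\mathcal Q$.

For $x\notin[0,\infty)$, let $Q_x\in\mathcal Q$ be the normalized minimal real polynomial of $x$, and put $h(x)=\mu(Q_x)/\deg Q_x$. Factoring $F$ over the reals gives the formula. □

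### Appendix A.5. Proof of Theorem 5

Part 1. Independence gives $G_b(s,t)=M_Z(s)G_b(0,t)$, so the vote is unanimous.

Conversely, assume unanimity and fix $t$. Then $Q=G_b(\cdot,t)/M_Z$ is entire. Shifting $Z$ does not change $Q$, so assume $|Z|\le w/2$ with $w=w(Z)$. Both $|G_b|$ and $|M_Z|$ are at most $e^{w|\operatorname{Re}s|/2}$. Therefore

$$\log^+|Q(s)|\le w|\operatorname{Re}s|/2-\log|M_Z(s)|.$$

The mean of the right side over $|s|=R$ is $wR/\pi-N_Z(R)$, which is $o(R)$ by (1). The function $\log^+|Q|$ is nonnegative and subharmonic, so its maximum on $|s|\le R/2$ is at most three times this mean. Thus $Q$ has exponential type zero.

On the real axis, $|Q|\le1$. The Phragmén–Lindelöf principle in the upper and lower half-planes makes $Q$ bounded, hence constant. So $G_b(s,t)=M_Z(s)G_b(0,t)$ for all $s$ and $t$, which is independence.

Part 2. By (A1) for the decomposition with effect $\beta$,

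$$G_b(s,t)=K(s,-bt,t)\prod_jM_j\bigl(s+it\alpha_j(\beta-b)\bigr).\tag{A2}$$

For $b=\beta$, the product is $M_\varepsilon(s)$, which proves the first inequality.

For $b\ne\beta$, the product is nonzero at $s=\zeta$ for all small $t\ne0$, because zeros are isolated. For such $t$, the order of $G_b(\cdot,t)$ at $\zeta$ equals that of $K(\cdot,-bt,t)$. The latter function tends to $M_{C_Z}$ as $t\to0$. By Hurwitz's theorem, its order at $\zeta$ is at most $\operatorname{ord}_\zeta M_{C_Z}$ for small $t$.

Part 3. By part 2, $V_R(\beta)\ge N_\varepsilon(R)$, and $V_R(b)\le N_{C_Z}(R)$ for $b\ne\beta$. Apply (1), using $w(C_Z)<w(Z)/2<w(\varepsilon)$. □

### Appendix A.6. Proof of Theorem 6

Suppose $b\ne\beta$. We show that every $\varepsilon_j$ is Gaussian, which contradicts the hypothesis. Fix $j$, put $\tau=\alpha_j(\beta-b)\neq0$, and let $\varphi$ be the characteristic function of $Y-bX$. By independence and (A2),

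$$M_Z(s)\varphi(t)=M_j(s+it\tau)\,J(s,t),\tag{A3}$$

where $J$ is entire in $s$ and $|J(\sigma,t)|\le M_Z(\sigma)/M_j(\sigma)$ for real $\sigma$. Choose $t_0>0$ such that $|\varphi|\ge1/2$ on $[-t_0,t_0]$, and put $\rho=|\tau|t_0$.

If $M_j(\xi)=0$, then (A3) gives $M_Z(\xi-it\tau)=0$ for all $|t|\le t_0$, which is impossible. Thus $M_j$ has no zeros, and $\log|M_j|$ is harmonic. Equation (A3) also gives

$$|M_j(\sigma+iy)|\ge M_j(\sigma)/2\qquad(\sigma\in\mathbb R,\ |y|\le\rho).$$

Let $\psi(\sigma)=\log M_j(\sigma)$, a convex function. The mean value property on the circle of radius $\rho$ about $\sigma$ yields

$$\frac1{2\pi}\int_0^{2\pi}\bigl[\psi(\sigma+\rho\cos\theta)+\psi(\sigma-\rho\cos\theta)-2\psi(\sigma)\bigr]d\theta\le2\log2.$$

The bracket is nonnegative and nondecreasing in $|\cos\theta|$, and $|\cos\theta|\ge1/2$ on two thirds of the circle. Hence

$$\psi(\sigma+\rho/2)+\psi(\sigma-\rho/2)-2\psi(\sigma)\le3\log2\qquad\text{for all }\sigma.$$

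Summing twice along the multiples of $\rho/2$ and using convexity gives $\psi(\sigma)\le A(1+\sigma^2)$ for some $A$. Since $|M_j(s)|\le M_j(\operatorname{Re}s)$, the function $M_j$ has order at most two. It has no zeros, so by Hadamard's theorem it is the exponential of a polynomial of degree at most two. Thus $\varepsilon_j$ is Gaussian. □

### Appendix A.7. Proof of Theorem 7

Write $w=w(Z)$. Call a triple *good* if its probe is regular and $T(b^*,q,R,w)=0$.

**Step 1: Some regular probe has $b^*=\beta$.** By Theorem 1, $M_1$ has a zero $\zeta$. For $p=(u,v)$, the point $z(p)=\zeta-i\alpha_1(u+\beta v)$ is a zero of $H(\cdot,p)$ by (A1).

Let $\Omega$ be an open neighborhood of the origin on which $H(0,p)\ne0$. On $\Omega$, the order of this zero is a positive integer. Let $m$ be its minimum, attained at $p_0$. Choose a rational disc $\Delta\ni z(p_0)$ whose closure contains no other zero of $H(\cdot,p_0)$.

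For $p$ near $p_0$, the function $H(\cdot,p)$ has no zero on $\partial\Delta$ and exactly $m$ zeros in $\Delta$. The zero $z(p)\in\Delta$ already has order at least $m$, so $S(p)=m\,z(p)$. Choose the three rational points of (6) near $p_0$. The denominator is then $-im\alpha_1a\ne0$, and the numerator is $\beta$ times this.

**Step 2: Good triples exist, and all have $b^*=\beta$.** Up to the factor $2\pi i$, the contour integrals in (7) are the successive divided differences of $G_b(\cdot,t)$ at $s_1,\dots,s_q$. They all vanish exactly when $\prod_l(s-s_l)$ divides $G_b(\cdot,t)$. They are bounded and continuous in $t$ and in the $s_l$, so the minimum in (7) is attained.

It follows that $T(b,q,R,w)=0$ exactly when, for some point of $\mathcal S(q,R,w)$, this divisibility holds for every $t$. That implies (5). Conversely, if (5) holds, list each $\zeta$ with $|\zeta|<R$ exactly $d_b(\zeta)$ times. This gives $T(b,q,R,w)=0$ with $q$ the length of the list. The claim now follows from Step 1 and part 3 of Theorem 5.

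**Step 3: Estimated probes.** On any fixed circle, $\hat H(s,p)$ is an average of uniformly bounded variables. Hence $\mathbb E|\hat H-H|=O(n^{-1/2})$ there, uniformly in $s$ and $p$. For fixed $p$, Cauchy's formula on a larger circle gives $\sup_{\partial\Delta}|\hat H-H|=O_p(n^{-1/2})$.

If $H(\cdot,p)$ has a zero on $\partial\Delta$ at one of the three points, the probe is therefore skipped with probability tending to one. Otherwise, the argument principle and integration by parts give, with probability tending to one,

$$\hat S(p)-S(p)=-\frac1{2\pi i}\oint_{\partial\Delta}\log\frac{\hat H}H\,ds=-\frac1{2\pi i}\oint_{\partial\Delta}\frac{\hat H-H}H\,ds+O_p(n^{-1}).$$

The leading term is an average of bounded, centered, independent and identically distributed variables. So a probe whose population denominator is zero is also skipped with probability tending to one. A regular probe is retained with probability tending to one, and $\sqrt n(\hat b^*-b^*)$ is asymptotically centered normal by the delta method.

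**Step 4: Selection.** Fix a triple with a regular probe. On $|s|=R+1$,

$$|\hat G_{\hat b^*}(s,t)-\hat G_{b^*}(s,t)|\le A\,|t|\,|\hat b^*-b^*|\,\frac1n\sum_{i=1}^n|X_i|$$

for a constant $A$. Together with Step 3, this gives

$$\int\oint|\hat G_{\hat b^*}-G_{b^*}|\,|ds|\,\gamma(dt)=O_p(n^{-1/2}).$$

Since $|s-s_l|\ge1$ in (7), it follows that

$$\hat T(\hat b^*,q,R,\hat w)=T(b^*,q,R,\hat w)+O_p(n^{-1/2}).$$

Almost surely, $\hat w\le w$ and $\hat w\to w$. As $w'\uparrow w$, the compact sets $\mathcal S(q,R,w')$ decrease to $\mathcal S(q,R,w)$. Thus $T(b^*,q,R,\hat w)$ is at most $T(b^*,q,R,w)$ and converges to it. With probability tending to one, the triple is accepted if it is good and rejected if it is not.

Only finitely many triples precede the first good one. With probability tending to one, the algorithm therefore returns $\hat b^*$ for that fixed triple. Steps 2 and 3 complete the proof. □

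### Appendix A.8. Proof of Proposition 2

Let $F$ be the generating function of $Z$, and let $P_j$ be that of $\varepsilon_j$ after the shift of Section 4.3. The polynomial $\prod_jP_j$ divides $F$ and has degree $w(\varepsilon)>N/2$.

Let $x$ be a root of $P_j$. By independence, $\mathbb E[C_Yx^Z]$, $\mathbb E[C_Xx^Z]$ and $\mathbb E[\varepsilon_{j'}x^Z]$ for $j'\ne j$ all contain the factor $P_j(x)=0$. Also, $\mathbb E[\varepsilon_jx^Z]=xF'(x)\neq0$. Thus $\mathbb E[Xx^Z]=\alpha_jxF'(x)\ne0$, and the ratio at $x$ equals $\beta$.

Simple roots are smooth functions of the coefficients. More than half of the empirical ratios are therefore within $O_p(n^{-1/2})$ of $\beta$. The median lies between the smallest and largest of their real parts. □

### Appendix A.9. Proof of Proposition 3

Let the decompositions have effects $b\ne b'$ and valid parts $\varepsilon,\varepsilon'$. Write $\min$ and $\max$ for the endpoints of a support, and fix $\eta>0$. Let $\mathbb P_\theta$ be the law obtained by weighting with $e^{\theta(Y-b'X)}$ and normalizing. The law of $Z$ under $\mathbb P_\theta$ is the same in both decompositions.

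In the first decomposition, $Y-b'X=(b-b')f(\varepsilon,\mathbf U)+g_Y(\mathbf U)$. Choose the sign of $\theta$ so that $\theta(b-b')f$ increases in its first argument. Then

$$\mathbb P_\theta(\varepsilon\le\max\varepsilon-2\eta\mid\mathbf U)\le\frac{e^{-|\theta(b-b')|\kappa\eta}}{\mathbb P(\varepsilon\ge\max\varepsilon-\eta)}.$$

Hence $\mathbb P_\theta\{Z\ge\min Z+w(\varepsilon)-2\eta\}\to1$ as $|\theta|\to\infty$.

In the second decomposition, the weight is independent of $\varepsilon'$, so $\varepsilon'$ keeps its law. For every $\theta$,

$$\mathbb P_\theta\{Z\le\max Z-w(\varepsilon')+\eta\}\ge\mathbb P(\varepsilon'\le\min\varepsilon'+\eta)>0.$$

For large $|\theta|$, the two events must intersect. This gives $w(\varepsilon)+w(\varepsilon')\le w(Z)+3\eta$. Let $\eta\to0$. □
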